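# Finding Certificates in Lattices without Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a subset of a finite lattice cannot be defined by $m$ implications, then $O(m^2)$ labeled examples prove it. We ask how many membership queries and random examples are needed to find such a certificate, when the subset is $\varepsilon$-far from all such definitions under an unknown distribution. In every finite lattice we reduce this problem, with overhead polynomial in $m$, to testing one principal filter. For fixed $m$, $k$ and small $\varepsilon$, the worst-case answer over lattices of breadth $b$ and Carathéodory number $k$ is $b^{k/(k+1)}$, up to a logarithmic factor, whereas learning takes $\Omega(b)$. For Horn formulas on $n$ variables with a fixed number of implications it is $n^{1/3}$, up to polylogarithmic factors. If implications may have two alternative consequents, the saving disappears already for $m=\Theta(\log n)$.

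## 1 Introduction

Certificates are small sets of labeled examples that no short representation classifies correctly. Their size characterizes proper learnability with polynomially many membership and equivalence queries [17], and polynomial certificates for Horn formulas were built in [5]. Arias and Balcázar [4] carried both these certificates and the Horn learner of Angluin, Frazier and Pitt [1] over to finite lattices. They showed that the learner works by assembling a certificate.

Their two bounds differ in one respect. A certificate against $m$ implications has $O(m^2)$ elements in every lattice, but the algorithm spends $O(hm^2)$ queries, where $h$ is the height. A learner must pay for the size of the lattice, because it has to identify its target. We ask whether one must also pay in order to find the certificate.

Some source of examples is needed, since membership queries alone cannot locate an isolated exception. We use random examples from an unknown distribution, and we require a certificate whenever the target is $\varepsilon$-far from every set defined by $m$ implications. This is distribution-free property testing [16] with one-sided error.

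In this model, Dolev and Ron [13] tested conjunctions on $n$ variables with $\tilde O(\sqrt n)$ queries, and Chen and Xie [11] showed that the right exponent is $1/3$. Decision lists have a sublinear tester [8], while halfspaces need almost $n$ queries [9]. The distribution-free testers for formulas in [7] concern classes with few relevant variables. Formulas with long terms have been tested under the uniform distribution [19, 12, 7] and with relative error [10]. We know of no published sublinear distribution-free tester for systems of Horn implications, or for their analogues in other lattices.

We make three contributions. First, in every finite lattice, we turn any tester for principal filters into a tester for $m$ implications. The reduction uses only meets, keeps the distribution, and has overhead independent of the lattice. If the given tester is one-sided, each rejection comes with a certificate of size $O(m^2)$. The plan of simulating an oracle for each hidden term comes from the monotone DNF tester of [19]. Here the oracles are the columns of the certificate of [4], which we show can be made to correct themselves.

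Second, we determine the dependence on the lattice. In lattices of breadth $b$ and Carathéodory number $k$, it suffices to make $\mathrm{poly}(m/\varepsilon)\,b^{k/(k+1)}\log 2b$ queries. For each $k$ this exponent is optimal over lattices of unrestricted height. For distributive lattices of height $h$ we also obtain $\mathrm{poly}(m/\varepsilon)\,\tilde O(h^{1/3})$. This covers Horn formulas, in polynomial time, and the exponent is again optimal. These bounds improve on learning when $m/\varepsilon$ is at most a small power of $b$ or $h$. We have not optimized the dependence on $m$ and $\varepsilon$.

Third, we show where the saving ends. Lattices of subspaces require $h$ queries. On the hypercube, rules with two alternative consequents require $\Omega(mn/\log n)$ queries when $C\log n\le m\le n$, which is within a logarithmic factor of the cost of learning them.

## 2 Preliminaries

Throughout, $\mathcal L$ is a finite lattice with top $\top$ and bottom $\bot\ne\top$. We identify its subsets with functions $f:\mathcal L\to\{0,1\}$, and call $y$ positive or negative according to $f(y)$.

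As in [4], an element $y$ *respects* a comparable pair $(\alpha,\beta)$, where $\alpha\le\beta$, if $\alpha\le y$ implies $\beta\le y$. A *subbasis* is a set of such pairs, and it defines the set of elements that respect them all. That set contains $\top$ and is closed under meet. We write $\mathcal H_m$ for the class of sets defined by at most $m$ pairs. The *principal filter* of $a$ is $\{y\mid a\le y\}$; it is defined by the pair $(\bot,a)$.

On the hypercube, pairs are implications between conjunctions of variables. To allow the consequent *false* as well, adjoin a new top element above the hypercube and declare it positive. The result is a distributive lattice of height $n+1$.

We use two parameters besides the height.

- The *breadth* is the least $b$ such that the meet of any set is the meet of at most $b$ of its members.
- The *Carathéodory number* is the least $k$ such that a meet-irreducible element lying above the meet of a set lies above the meet of at most $k$ of its members. This is the order dual of the notion studied in [18].

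We have $k\le b\le h$, and distributive lattices have $k=1$. A set is shattered by principal filters exactly when none of its members lies above the meet of the others. Hence principal filters have VC dimension $b$, and PAC learning them takes $\Omega(b)$ queries even when membership queries are available [20].

A *query* is either a membership query to $f$ or a sample from a distribution $D$ on $\mathcal L$. The function $f$ is arbitrary. It is *$\varepsilon$-far* from a class if $\Pr_{y\sim D}[f(y)\ne g(y)]\ge\varepsilon$ for every $g$ in the class. A *tester* accepts members of the class and rejects $\varepsilon$-far functions, each with probability at least $2/3$. It is *one-sided* if it always accepts members. Unless a family of distributions is specified, it must work for every $D$.

A *certificate against $\mathcal H_m$* is a set of elements on which no member of $\mathcal H_m$ agrees with $f$.

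## 3 The Algorithm

The algorithm keeps a table with columns $1,\dots,t$. Column $j$ has a negative entry $x_j$, a positive entry $p_j$, and a positive entry $z_{ij}$ for each $i<j$. They satisfy

$$x_j\le p_j\qquad\text{and}\qquad x_i\wedge x_j\le z_{ij}\le x_j. \tag{1}$$

The second condition is the invariant of [4, Lemma 2]. There the elements $z_{ij}$ occur only in the analysis. We store them and use them to ask queries.

Each column gives two *blocks* of entries:

$$A_j=(x_j,z_{1j},\dots,z_{j-1,j}),\qquad B_j=(p_j,x_j,z_{1j},\dots,z_{j-1,j}).$$

The first entry of a block is its *head*, and lies above the other entries. An element $y$ *fits* a block $C$ if $f(c\wedge y)=f(c)$ for every entry $c$ of $C$. Let $\Phi_C(y)$ be the truth value of this condition. To *absorb* a fitting element $y$ is to replace each entry $c$ of $C$, in the table, by $c\wedge y$.

The functions $\Phi_{A_j}$ and $\Phi_{B_j}$ serve as oracles for an antecedent and its consequent. Our hypothesis is

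$$H(y)=\bigwedge_{j\le t}\bigl(\Phi_{A_j}(y)\to\Phi_{B_j}(y)\bigr).$$

It is evaluated through membership queries and is never written down as a subbasis.

Let $T$ be a tester for principal filters. Set $R=m(4m+1)+1$ and $\delta=1/(6mR)$. Let $T'$ take the majority of $O(\log(1/\delta))$ runs of $T$ with distance $\varepsilon/(4m)$, so that its error probability is at most $\delta$.

```
Algorithm CERT-L:
  if ⊤ is negative: reject
  t = 0
  repeat R times:
    run T' on Φ_C for each block C      /* the table is not modified */
    draw ⌈(2/ε) ln(1/δ)⌉ samples
    if some run of T' rejected:
      choose one such run, and let C be its block
      for each y on which that run evaluated Φ_C, in turn:
        if y fits the current C: absorb y into C
    else if some sample y has f(y) ≠ H(y):
      Update(y)
    else: accept
  reject

Update(y):
  if y is positive: reject
  call i clear if x_i ∧ y or p_i ∧ y is positive,
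    and let w_i be a positive one of the two
  if every i ≤ t is clear:              /* append a column */
    t = t + 1;  x_t = y;  p_t = ⊤;  z_it = w_i for i < t
    if t > m: reject
  else:                                 /* refine a column */
    let j be the first index that is not clear
    x_j = x_j ∧ y;  z_ij = z_ij ∧ w_i for i < j
    if some new z_ij is negative: reject
```

The procedure Update is the counterexample step of [1, 4], with the witnesses made explicit.

## 4 The Correctness Proof

A rejection by $T'$ does not show that $f\notin\mathcal H_m$, because $\Phi_C$ need not be a filter even when $f\in\mathcal H_m$. We show that, for such $f$, each discrepancy lets us improve the table, and that only $O(m^2)$ improvements are possible.

### 4.1 Invariant

**Lemma 1.** *Each absorption, each appended column, and each refinement that does not reject preserves (1) and the prescribed labels.*

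*Proof.* Absorption preserves labels by the definition of fitting. It preserves (1) in its own column, since

$$x_i\wedge(x_j\wedge y)\le z_{ij}\wedge y\le x_j\wedge y\le p_j\wedge y\le p_j.$$

Lowering $x_j$ never harms the conditions on later columns.

For a clear index $i$ we have $x_i\wedge y\le w_i\le y$, which is what an appended column needs. In a refinement, $x_j\wedge y$ is negative because $j$ is not clear. Every $i<j$ is clear, so

$$x_i\wedge x_j\wedge y\le z_{ij}\wedge w_i\le x_j\wedge y.$$

The algorithm checks the labels of the new $z_{ij}$. □

The next fact is Lemma 3 of [4]. We include its short proof.

**Lemma 2.** *If $t>m$, the entries $x_j$ and $z_{ij}$ form a certificate against $\mathcal H_m$.*

*Proof.* Suppose that a subbasis with at most $m$ pairs agrees with their labels. Then some pair $(\alpha,\beta)$ is violated by both $x_i$ and $x_j$, with $i<j$. Thus $\alpha\le x_i\wedge x_j\le z_{ij}$. Since $z_{ij}$ is positive, $\beta\le z_{ij}\le x_j$, so $x_j$ respects the pair, a contradiction. □

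### 4.2 Termination

Suppose in this subsection that $f\in\mathcal H_m$, and fix a subbasis for it with at most $m$ pairs. The *signature* $\sigma(y)$ is the set of those elements occurring in the subbasis that are $\le y$. Then $|\sigma(y)|\le2m$, the signature determines $f(y)$, and

$$\sigma(y\wedge y')=\sigma(y)\cap\sigma(y').$$

The *weight* of the table is

$$W=\sum_{j\le t}\bigl(4m+1-|\sigma(x_j)|-|\sigma(p_j)|\bigr).$$

It starts at zero, never decreases, and is less than $R$ while $t\le m$.

For a block $C$ with head $c_0$, let $F_C$ be the principal filter of $\bigvee\sigma(c_0)$. Thus $F_C(y)=1$ exactly when $\sigma(c_0)\subseteq\sigma(y)$.

**Lemma 3.** *If $F_C(y)=1$, then $y$ fits $C$, and absorbing $y$ changes no signature.*

*Proof.* Each entry $c$ has $\sigma(c)\subseteq\sigma(c_0)\subseteq\sigma(y)$. Hence $\sigma(c\wedge y)=\sigma(c)$. □

**Lemma 4.** *Suppose that a list contains an element $y$ with $\Phi_C(y)\ne F_C(y)$. Going through the list, and absorbing each element that fits the current block, increases $W$.*

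*Proof.* By Lemma 3, $\Phi_C(y)=1$ and $F_C(y)=0$. Suppose that the signature of the head never changes. Then every absorbed element belongs to $F_C$, so no signature in the block changes. Whether $y$ fits depends only on signatures, so $y$ still fits when its turn comes. It is absorbed although $F_C(y)=0$, a contradiction. □

**Lemma 5.** *Every call to Update increases $W$, and none rejects.*

*Proof.* If $y$ is positive, then so is every $p_j\wedge y$. Hence $y$ fits $B_j$ whenever it fits $A_j$, and $H(y)=1$. So Update is called only with $f(y)=0$ and $H(y)=1$. Its other two rejections are excluded by Lemma 2 and by closure under meet.

Appending a column increases $W$. Suppose instead that column $j$ is refined. Since $p_j\wedge y$ is negative, $y$ does not fit $B_j$. Since $H(y)=1$, it does not fit $A_j$ either. By Lemma 3, $\sigma(x_j)\not\subseteq\sigma(y)$, so the refinement shrinks $\sigma(x_j)$. □

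### 4.3 Final Analysis

**Theorem 1.** *Let $\mathcal L$ be a finite lattice and $\mathcal D$ a family of distributions on it. If principal filters have a tester for $\mathcal D$ with $q(\eta)$ queries at distance $\eta$, then $\mathcal H_m$ has a tester for $\mathcal D$ with*

$$O\Bigl(m^4\log(2m)\,\bigl(q(\varepsilon/(4m))+1/\varepsilon\bigr)\Bigr)$$

*queries. It is one-sided if the given tester is. Outside the calls to that tester, its only lattice operations are $O(1)$ meets per query.*

*Proof.* Let $f\in\mathcal H_m$. Compare a run of $T'$ on $\Phi_C$ with the run on $F_C$ that uses the same coins and samples. They coincide unless the first evaluates a point where the two functions differ. The second rejects with probability at most $\delta$.

There are at most $2mR$ runs. So, except with probability $2mR\delta=1/3$, every rejecting run evaluates such a point. If $T$ is one-sided, this holds always. By Lemmas 4 and 5, every round that does not accept then increases $W$. Since $W<R$, some round accepts.

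Now let $f$ be $\varepsilon$-far from $\mathcal H_m$, and consider any round. If some $\Phi_C$ is $\varepsilon/(4m)$-far from the principal filters, the round accepts with probability at most $\delta$. Otherwise, replace $\Phi_{A_j}$ and $\Phi_{B_j}$ in $H$ by nearest principal filters, say those of $a_j$ and $a_j'$. The result is defined by the pairs $(a_j,a_j\vee a'_j)$, and is within $\varepsilon/2$ of $H$. Therefore $\Pr[f\ne H]\ge\varepsilon/2$, and the samples miss this with probability at most $\delta$. The total probability of acceptance is at most $R\delta\le1/6$.

Finally, there are $O(m^2)$ rounds, each with $O(m\log 2m)$ runs of $T$. An evaluation of $\Phi_C$ costs $O(m)$ queries, and one of $H$ costs $O(m^2)$. The absorptions cost no more than the runs that precede them. □

## 5 Certificates

### 5.1 The Certificate Set

The transcript of a rejecting one-sided tester is itself a certificate, but it may be long. Two examples from each round are enough.

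**Theorem 2.** *If $T$ is one-sided, CERT-L can return with each rejection a certificate against $\mathcal H_m$ of size at most $8m^2+2m+2$, within the same query bound.*

*Proof.* If $\top$ is negative, it is a certificate. If Update receives a positive $y$, then $y$ fits some $A_j$ but not $B_j$, so $p_j\wedge y$ is negative. This gives two positive elements with a negative meet, and so does a negative $z_{ij}\wedge w_i$. If $t=m+1$, Lemma 2 gives a certificate of size $\binom{m+2}{2}$.

It remains to treat rejection after $R$ rounds. We claim that each round that appends no column yields an element $y$ fitting exactly one of two versions of a block from that round.

In a refinement, $y$ does not fit the old $A_j$, as in Lemma 5. It fits the new one because it lies above the new head.

In an absorption round, no principal filter agrees with the answers seen by the rejecting run. Otherwise $T'$ would reject that filter with positive probability. So, if $Y$ is the set of evaluated points that fitted the original block, some evaluated $y_0\ge\bigwedge Y$ did not fit it. If some member of $Y$ fails to fit at its turn, take that member. Otherwise all of $Y$ is absorbed, and $y_0$ lies above the final head, so it fits the final block. This proves the claim.

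In both cases there is an entry, with earlier value $c$ and later value $c'$, such that $f(c\wedge y)\ne f(c'\wedge y)$. For an absorption round we keep these two examples. For a refinement we keep $c$ and $c\wedge y$, where $c$ is an entry of the old $A_j$ with $f(c\wedge y)\neq f(c)$.

Suppose that $g\in\mathcal H_m$ agrees with all the examples kept, and compute signatures and weights from a subbasis of $g$.

- In a refinement, $\sigma(c)\not\subseteq\sigma(y)$, so $\sigma(x_j)$ shrinks.
- In an absorption round, $c'=c\wedge e$, where $e$ is the meet of the elements absorbed in between. Since $\sigma(c')\ne\sigma(c)$, we have $\sigma(c)\not\subseteq\sigma(e)$, so the signature of the head shrinks.

Thus all $R$ rounds increase the weight, which is impossible. We have kept at most $2R=8m^2+2m+2$ examples. □

### 5.2 Sublinear Search

We now supply the tester $T$. The halving search below is that of Dolev and Ron [13], with meet-irreducible elements in place of variables. Sampling from many disjoint violations is also a known device; see [15, 8].

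**Lemma 6.** *In a finite lattice of breadth at most $b$ and Carathéodory number at most $k$, principal filters have a one-sided tester with $O(\eta^{-2}b^{k/(k+1)}\log 2b)$ queries.*

*Proof.* Let $\Phi$ be the function tested. Reject if $\Phi(\top)=0$. For each $y\ne\top$, fix an expression of $y$ as a meet of at most $b$ meet-irreducible elements.

Given a negative $y$, split this list in halves and query the meet of each half. If both are positive, the search *fails*. Otherwise continue with the first negative half. After $O(\log 2b)$ queries, a search that does not fail returns a negative meet-irreducible $u(y)\ge y$.

The tester draws a sample and searches from each negative point. It rejects if a search fails, or if some $u(y)$ lies above the meet of the positive sample points. Neither happens for a principal filter.

Call a set of sample points a *conflict* if it is a single point whose search fails, or if it consists of a negative $y$ and at most $k$ positive points whose meet is $\le u(y)$. A sample containing a conflict is rejected. A sample without one agrees with the principal filter of the meet $a$ of its positive points. Indeed, a negative $y\ge a$ would have $u(y)\ge a$, and the Carathéodory bound would produce a conflict.

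Let $\Phi$ be $\eta$-far from the principal filters, and consider $N=\lceil Cb/\eta^2\rceil$ samples. For a suitable absolute constant $C$, this many samples estimate all errors in a class of VC dimension at most $b$ to within $\eta/2$, with probability at least $0.9$ [3]. In that event every principal filter errs on at least $\eta N/2$ of them. Removing a maximal family of disjoint conflicts leaves a sample that agrees with a filter. So there are at least $\eta N/(2(k+1))$ disjoint conflicts.

Keep each of the $N$ samples independently with probability

$$\rho=\min\Bigl\{1,\ \bigl(6(k+1)/(\eta N)\bigr)^{1/(k+1)}\Bigr\}.$$

Each conflict survives with probability at least $\rho^{k+1}$, so some conflict survives except with probability $e^{-3}$. More than $10\rho N$ samples are kept with probability at most $0.1$. Given their number, the kept samples are independent draws from $D$. Hence

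$$\lceil10\rho N\rceil=O(\eta^{-2}b^{k/(k+1)})$$

draws contain a conflict with probability at least $0.8-e^{-3}>2/3$. □

Theorems 1 and 2 now give our general bound.

**Theorem 3.** *Let $\mathcal L$ be a finite lattice of breadth at most $b$ and Carathéodory number at most $k$. Then $\mathcal H_m$ has a one-sided tester with*

$$O\bigl(m^6\,\varepsilon^{-2}\,b^{k/(k+1)}\log(2m)\log(2b)\bigr)$$

*queries, which returns a certificate of size $O(m^2)$ with each rejection.*

For distributive lattices of moderate height we can do better. We use two results of Chen and Xie [11, Theorems 1.1 and 1.2]:

- Monotone conjunctions on $n$ variables have a one-sided tester with $O(n^{1/3}\eta^{-5}\log^7(n/\eta))$ queries.
- For an absolute constant $\eta_0>0$, every tester for them at distance $\eta_0$ makes $\Omega(n^{1/3}/\log^3n)$ queries.

**Theorem 4.** *In a distributive lattice of height $h$, the bound of Theorem 3 can be replaced by*

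$$O\bigl(m^9\varepsilon^{-5}h^{1/3}\log^8(2mh/\varepsilon)\bigr).$$

*For Horn formulas with $m$ implications on $n$ variables, this holds with $h=n+1$ and in polynomial time.*

*Proof.* By Birkhoff's theorem, $\mathcal L$ is the lattice of down-sets of a poset $J$ with $h$ elements. For $z\subseteq J$, let $\pi(z)$ be the largest down-set contained in $z$.

If $\Phi$ is the principal filter of $a$, then $\Phi\circ\pi$ is the monotone conjunction "$a\subseteq z$". Conversely, every monotone conjunction restricts to a principal filter of $\mathcal L$. Since $\pi$ fixes $\mathcal L$, which supports $D$, a function $\Phi$ that is $\eta$-far from principal filters gives a function $\Phi\circ\pi$ that is $\eta$-far from monotone conjunctions.

So we may take for $T$ the tester of Chen and Xie applied to $\Phi\circ\pi$. That tester runs in polynomial time, and for Horn formulas so do $\pi$ and the meet. □

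## 6 Lower Bounds

All bounds in this section hold for testers with two-sided error and unlimited computing time.

In the direct arguments we give two random instances, a member of the class and a far function. The tester receives all its samples in advance, together with some extra information. From these data we define an *ideal oracle*. A real run follows the ideal run until the first query that the two oracles answer differently. It is therefore enough to bound the probability of such a query along the ideal run, whose queries depend only on the revealed data and the tester's coins.

### 6.1 The Exponents Are Optimal

We begin with a converse to Theorem 1.

**Lemma 7.** *If $\mathcal H_m$ on $(\{0,1\}\times\mathcal L)^m$ has a tester with $Q$ queries at distance $\eta/12$, then principal filters of $\mathcal L$ have a tester with $O(mQ+1/\eta)$ queries at distance $\eta$.*

*Proof.* Given $\Phi$ and $D$, reject if $\Phi(\top)=0$. If $\Phi(\bot)=1$, test by sampling whether $\Phi$ is constantly 1. Otherwise run the given tester on

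$$f(s_1,y_1,\dots,s_m,y_m)=\bigwedge_i\bigl(s_i\to\Phi(y_i)\bigr).$$

A sample is the bottom element with probability $1/2$. Otherwise it has a uniformly chosen factor $i$ set to $(1,y)$, and all other factors at the bottom. Here $y$ is $\bot$, $\top$, or a sample from $D$, each with probability $1/3$.

If $\Phi$ is a principal filter, then $f\in\mathcal H_m$. Suppose that $\Phi$ is $\eta$-far, and let $g\in\mathcal H_m$. If the bottom is negative for $g$, its error is at least $1/2$. Otherwise, pairs whose antecedent is the bottom are trivial, and each other pair affects the samples of at most one factor.

At least $m/2$ factors are therefore affected by at most one pair. On such a factor, $g$ is wrong at $y=\bot$ or at $y=\top$, or else it is a principal filter as a function of $y$. Its conditional error is at least $\eta/3$, so its total error is at least $\eta/12$. □

Adding unused variables or a new top does not affect this proof. With the lower bound of Chen and Xie, it gives the following.

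**Theorem 5.** *For every fixed $m\ge1$, testing Horn formulas with $m$ implications on $n$ variables at distance $\eta_0/12$ takes $\Omega(n^{1/3}/\log^3n)$ queries.*

We turn to Theorem 3. We construct conflicts that stay invisible until all $k+1$ of their points have been sampled. To hide them from membership queries we use a gap of random scale, as in lower bounds for testing sortedness [14].

**Theorem 6.** *Fix $k,m\ge1$ and $\varepsilon\le1/(12(k+1))$. Over finite lattices of breadth at most $b$ and Carathéodory number at most $k$, the worst-case number of queries needed to test $\mathcal H_m$ is $\Omega(b^{k/(k+1)})$ and $O(b^{k/(k+1)}\log 2b)$.*

*Proof.* The upper bound is Theorem 3. The breadth of a product is at most the sum of the breadths of its factors, and its Carathéodory number is the largest of theirs. By Lemma 7, it is enough to construct, for every $n$, a lattice of breadth at most $(k+1)n$ and Carathéodory number at most $k$ in which testing principal filters at distance $1/(k+1)$ takes more than

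$$q=\bigl\lfloor(k+1)\,n^{k/(k+1)}/4\bigr\rfloor$$

queries.

*The lattice.* For a large integer $N$, let $K$ consist of the integer vectors $(a_0,\dots,a_k)$ with

$$0\le a_1,\dots,a_k\le2N,\qquad a_1+\dots+a_k\le a_0\le2kN,$$

under the reverse of the coordinatewise order. A meet takes coordinatewise maxima, and then raises $a_0$ to $a_1+\dots+a_k$ if necessary. So $K$ has breadth at most $k+1$.

Let $g_j(c)$ have the value $c$ in positions $0$ and $j$, and zero elsewhere. Each $a\in K$ is the meet of the $g_j(a_j)$, so every meet-irreducible has this form. Moreover $g_j(c)$ lies above $a$ exactly when $c\le a_j$. Each single coordinate of a meet is attained by a meet of at most $k$ of its members. Hence the Carathéodory number is at most $k$.

We use $K^n$, and regard an element of one factor as having the top in all other factors.

*The instances.* The target is a conjunction of one function for each factor, chosen independently. In a factor, choose $w_1,\dots,w_k$ uniformly and independently among the integers in $[N,2N)$.

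In the member instance, put $w_0=w_1+\dots+w_k$ and use the principal filter of $w$, namely $\bigwedge_{j=0}^k[a_j\le w_j]$.

In the far instance, choose $\Delta$ uniformly from $\{2^2,\dots,2^{S+1}\}$, where $2^{S+1}\le N$, and put $w_0=w_1+\dots+w_k-\Delta$. Coordinate $j$ has two *marks*, $w_j$ and $w_j'$, where $w_0'=w_0+\Delta$ and $w'_j=w_j-\Delta$ for $j\ge1$. Let $\tau_j(c)=1$ if $c$ is at most the mark nearest to it, with ties going to the lower mark. Use the function $\bigwedge_{j=0}^k\tau_j(a_j)$.

In both instances, a sample is drawn by choosing a uniform factor and then one of its $k+1$ points

$$g_0(w_0+1),\ g_1(w_1),\ \dots,\ g_k(w_k).$$

The first is negative and the others are positive. In the far instance the first lies above the meet of the others. Every principal filter then errs in every factor, so its error is at least $1/(k+1)$.

*Indistinguishability.* The probability that $q$ samples include all $k+1$ points of some factor is at most

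$$n\left(\frac{q}{(k+1)n}\right)^{k+1}\le\frac1{16}.$$

Condition on a sequence of sampled factors and indices for which this does not happen. In each factor choose an unsampled index $j^*$, and reveal $w_j$ for all $j\ne j^*$. Define $v$ by $v_j=w_j$ for $j\ne j^*$ and $v_0=v_1+\dots+v_k$. The ideal oracle is the principal filter given by these vectors $v$.

In the member instance $v=w$, so the ideal oracle is exact. In the far instance $v_{j^*}=w'_{j^*}$. Thus $(v_1,\dots,v_k)$ is uniform, except that at most one coordinate is shifted by $\Delta$. Up to total variation $n2^{S+1}/N$, the vectors $v$ are therefore distributed as in the member instance and are independent of the gaps $\Delta$.

Each $v_j$ is one of the two marks. So $\tau_j(c)\ne[c\le v_j]$ only if $\Delta/2\le|c-v_j|\le\Delta$, and this holds for at most two values of $\Delta$. The acceptance probabilities of the two instances differ by at most

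$$\frac1{16}+\frac{2q(k+1)n}{S}+\frac{2n\,2^{S+1}}{N}.$$

Taking first $S$ and then $N$ large makes this less than $1/3$. □

The lattices in this proof have very large height. This is why the case $k=1$ does not contradict Theorem 4.

### 6.2 Lattices of Subspaces

Without a bound on the Carathéodory number, no bound sublinear in the height is possible, even for modular lattices.

**Theorem 7.** *Let $m\ge1$ and $h\ge2$, and let $p$ be a sufficiently large prime. In the lattice of subspaces of $\mathbb F_p^h$ under reverse inclusion, which has height $h$, testing $\mathcal H_m$ at distance $1/4$ takes at least $h$ queries.*

*Proof.* In the member instance, choose a uniform nonzero linear form $\lambda$, and call $X$ positive if $X\subseteq\ker\lambda$. A sample is the span of one vector. According to a fair coin, the vector is uniform in $\ker\lambda$ and tagged 1, or uniform in the whole space and tagged 0.

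In the far instance, choose $M$ uniform vectors with independent uniform tags. Call $X$ positive if it lies in the span of at most $h-1$ vectors tagged 1. A sample is the span of a uniformly chosen one of the $M$ vectors. We fix $M$ large in terms of $m$ and $h$, and let $p$ grow.

With probability $1-o(1)$, any $h$ of the vectors are independent, so their labels equal their tags. The trace of a principal filter on the $M$ lines is determined by at most $h$ of them. Thus $\mathcal H_m$ has at most $(M+1)^{2mh}$ traces. Each agrees with more than $3/4$ of the tags with probability at most $e^{-M/8}$. So the instance is $1/4$-far with probability at least $0.99-o(1)$.

Reveal $h-1$ sampled vectors with their tags. In both instances they are independent and uniform, up to total variation $h^2/M+o(1)$. Let $U$ be the span of those tagged 1, and let the ideal oracle accept the subspaces of $U$. These are positive in both instances.

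Given a query $X\not\subseteq U$, fix $x\in X\setminus U$. In the member instance, $\lambda(x)=0$ with probability at most $1/p$. In the far instance, fix $s$ revealed vectors tagged 1 and $s'$ unrevealed vectors, with $s+s'\le h-1$. Modulo the former, $x$ is a nonzero vector in a space of dimension at least $h-s$. It lies in the span of the latter with probability at most $p^{s'-(h-s)}\le1/p$. There are at most $(M+1)^h$ choices of vectors.

So $h-1$ queries all receive their ideal answers with probability $1-o(1)$, and the two instances cannot be told apart. □

### 6.3 Two Consequents

Let $\mathcal G_m$ be the class of conjunctions of at most $m$ rules $\alpha\to(\beta\text{ or }\beta')$ on $\{0,1\}^n$. Here $\alpha$, $\beta$ and $\beta'$ are monotone conjunctions or *false*. Since $|\mathcal G_m|\le(2^n+1)^{3m}$, the class can be learned, and tested, from $O(mn/\varepsilon)$ samples when time is not restricted. We show that this is nearly optimal for testing.

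We make membership queries useless by authenticating the positive examples, an idea of Angluin and Kharitonov [2]. No cryptographic assumption is needed here: our tags are sparse random parities, in the spirit of [6].

**Theorem 8.** *There is a constant $C$ such that, for $C\log n\le m\le n$, testing $\mathcal G_m$ at distance $1/8$ takes $\Omega(mn/\log n)$ queries.*

*Proof.* Let $n$ be large, and put $r=\lceil3\log_2n\rceil$, $M=\lfloor m/(512r)\rfloor$ and $\ell=\lfloor n/10\rfloor$.

*The encoding.* A group of $K$ variables encodes $c\in[K]$ by having its only zero in position $c$. For $Z\subseteq[K]$, the statement "$c\in Z$" is then the conjunction of the variables outside $Z$. One rule forbids the group to be all ones. For each bit of $c$, one rule with empty antecedent says that this bit is 0 or this bit is 1. Two zeros in the group violate one of these rules. So $1+\lceil\log_2K\rceil$ rules force a valid encoding.

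We encode an *index* $\omega=(e,u_1,\dots,u_8)\in\Omega=[M]\times[\ell]^8$ by nine groups, and a *tag* in $\mathbb F_2^r$ by $r$ groups of size two. One more rule forces the unused variables to be 1. This takes $O(\log n)$ rules in all.

Given $\theta:\Omega\to\mathbb F_2^r$, let $f_\theta$ accept exactly the encodings of the pairs $(\omega,\theta(\omega))$. A sample is such a pair with uniform $\omega$, whose first tag bit is then flipped with probability $1/2$.

*The instances.* In the member instance, choose independent uniform keys $\kappa(e,i,u)\in\mathbb F_2^r$ and put

$$\theta(e,u_1,\dots,u_8)=\sum_{i=1}^8\kappa(e,i,u_i).$$

For each $e$ and each tag position, 256 joint values of the tag bit and the eight key bits are forbidden. Each is excluded by one rule with consequent *false*. So $f_\theta$ needs $256Mr+O(\log n)\le m$ rules.

In the far instance, $\theta$ is a uniformly random function. A fixed $g$ labels both sample points of an index correctly with probability at most $1/2$, independently over indices. Its error is therefore below $1/8$ with probability at most $e^{-|\Omega|/8}$. By a union bound over $\mathcal G_m$, the instance is $1/8$-far with probability $1-o(1)$.

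*The sampled indices.* Draw $q=\lfloor M\ell/1000\rfloor$ indices. By a Chernoff bound, with probability $1-o(1)$ each value of $e$ occurs at most $\ell/100$ times. Condition on these values.

Consider $s\ge2$ sampled indices with the same $e$. If at most eight keys are used an odd number of times, then at most $4s+4$ distinct keys are used. So at least $4s-4\ge2s$ of the $8s$ choices repeat an earlier one. This has probability at most $2^{8s}(s/\ell)^{2s}$. The probability that it happens for any such collection is at most

$$M\sum_{s=2}^{\lfloor\ell/100\rfloor}\binom{\lfloor\ell/100\rfloor}{s}2^{8s}(s/\ell)^{2s}\ \le\ M\sum_{s=2}^{\lfloor\ell/100\rfloor}(7s/\ell)^s=O(M/\ell^2)=o(1).$$

Associate with each index the incidence vector of its eight keys. Indices with different $e$ share no keys. So, with probability $1-o(1)$, every sum over $\mathbb F_2$ of two or more sampled vectors has weight greater than eight. Then the sampled vectors are linearly independent, and their span contains the vector of no other index.

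*Indistinguishability.* In that event, reveal $\theta$ on the sampled indices. In both instances these values are independent and uniform, and given them the value at any one other index is uniform. Let the ideal oracle accept only the revealed pairs. It errs on a given query with probability at most $2^{-r}$, and $q2^{-r}=o(1)$. So $q=\Omega(mn/\log n)$ queries do not suffice. □
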